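# Isometric Oracle Attacks Against Covariance-Based Metadetection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Covariance-based metadetectors expose line searches hidden among dummy queries, which suggests that an oracle attacker must work slowly. We ask how slowly, if he is free to abandon lines. We consider a linear watermark detector in dimension $L$, with a real-valued key, Gaussian legal queries and no quantization, and all metadetectors that see only the inner products within non-overlapping batches of $N$ queries. By moving legal batches isometrically onto the decision boundary, we construct attacks that are exactly undetectable by this class and converge exponentially fast. If the boundary passes through the origin, the optimal asymptotic learning rate is exactly $\min\{1,(L-1)/N\}$ bits per query. For additive spread spectrum of fixed strength, as $L\to\infty$, the attacker keeps his full speed if and only if $N/L$ tends to at most an explicit constant, which always lies between $3/4$ and $1$. If the metadetector first removes the component of each query along the key, an asymptotically undetectable attack approaches full speed for every batch size.**

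***Index Terms*—Adversarial signal processing, Gram matrix, metadetection, oracle attacks, Wishart distribution, zero-bit watermarking.**

## I. Introduction

A binary detector that answers its users reveals, one bit at a time, the position of its decision boundary. Oracle attacks exploit this leak in watermarking [4], [5], and the same weakness underlies the extraction of classifiers [7]. One defense is to watch the queries and stop answering when they look suspicious.

### A. Covariance-based metadetection

Barni *et al.* [2] introduced a second test, the *metadetector*, which decides whether the queries come from an attacker. Tondi *et al.* [1] then considered an attacker who hides a line search among dummy queries. They group the queries in batches of size $N$ and examine the determinant, sphericity or smallest eigenvalue of the sample covariance matrix. An idealized version of their test finds three aligned queries even when $N$ is exponential in the dimension $L$. They conclude that the attacker must delay his action considerably, and they single out the choice of $N$ as a delicate issue.

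That analysis concerns queries placed on a line. However, what makes a query informative is its closeness to the boundary, and any $L-1$ vectors lie on a common hyperplane through the origin. This suggests a different question. *What is the fastest oracle attack whose batches have exactly the covariance statistics of legal ones, and how does its speed depend on $N$?*

### B. Contribution

We study this question for a linear detector with a real-valued key, Gaussian legal queries and unquantized attacking queries. The metadetector may be any function of the Gram matrices of successive batches, and has no other access to the key or the answers. Let $\theta$ be the distance of the boundary from the origin, in units of the host standard deviation. We measure speed in bits per query as the number of queries tends to infinity. No attack exceeds rate $1$.

1. For fixed $\theta$, an exactly undetectable polynomial-time attack reaches error $\zeta$ with $O(\max\{N,L\}\log(1/\zeta))$ queries, except with probability $O(\exp(-cL)\log(1/\zeta))$ (Theorem 1).
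2. For $\theta=0$, the optimal undetectable rate is $\min\{1,(L-1)/N\}$ (Theorem 2). Batches shorter than $L$ therefore do not slow the attacker at all.
3. For fixed $\theta>0$, $L\to\infty$ and $N/L\to\beta$, the optimal rate tends to $1$ if and only if $\beta\le\beta^*(\theta)$, where
$$\beta^*(\theta)=\frac{3\theta^2-1+\sqrt{(1+\theta^2)(1+9\theta^2)}}{8\theta^2}\in\left(\tfrac34,1\right).\tag{1}$$
For larger $\beta$ we determine the rate within a factor $4/3$ (Theorem 3).
4. The statistics of [1] use the key to center the queries, so they need a separate argument. Against them, every rate below $1$ is achievable for every $N$, with detection probability exceeding the false alarm probability by a vanishing amount (Theorem 4).

Section II reviews related work and Section III formalizes the problem. Section IV describes the attacks, Section V derives the limiting performance, and Section VI concludes.

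## II. Prior art

The closest work is [1]. Its predecessors [2], [3] also study a metadetector that counts queries near the boundary, and Quiring *et al.* [7] transferred that test to machine learning. It uses the key, and our results do not apply to it.

Key-free monitors based on distances or similarities between queries appear in [8], [9]. Particular monitors of this kind have been evaded experimentally by dummy queries, query blinding and adaptive sampling [8]–[10]. Khilar [11] studies the cost of evading a monitor by reweighting benign queries.

On the theoretical side, covert learning [12] gives attacks whose queries are *computationally* indistinguishable from legal ones. It has been applied to model extraction in [13] and, more recently, in [14]. Those results rest on cryptographic assumptions and concern discrete concept classes. We instead restrict what the metadetector observes and require equality of distributions, as in perfectly secure steganography [15]. We are not aware of an earlier determination of the optimal attack rate as a function of the batch size.

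Two of our tools are borrowed. The update in Section IV-B is a block version of the active perceptron [16]. Halving the volume of an enlarged uncertainty set, as in Section IV-C, comes from contextual search [17].

## III. Metadetection from Gram matrices

### A. Notation

We write $d=L-1\ge1$, and $\log$ is in base $2$. The all-ones vector is $\mathbf 1$, and $P_V$ is the orthogonal projection onto $V$. The Gram matrix of $y_1,\dots,y_k$ has entries $\langle y_i,y_j\rangle$. Two families in $\mathbb R^L$ have the same Gram matrix exactly when an orthogonal map carries one to the other. We use standard Gaussian and sub-Gaussian concentration inequalities [18].

### B. Formalization of the problem

*Definition 1 (Detector and legal queries):* The key is a unit vector $w\in\mathbb R^L$, and $\theta\ge0$ is public. The detector answers $b(y)=1$ if $\langle w,y\rangle>\theta$, and $b(y)=-1$ otherwise. A legal stream with pattern $s_1,s_2,\ldots\in\{0,1\}$ consists of independent queries with laws $\mathcal N(2\theta s_tw,I)$.

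After rescaling, this is the additive spread spectrum model of [1], with the boundary halfway between the two hypotheses. The difference is that the key is real-valued, as in [6]. The case $\theta=0$ is a homogeneous linear classifier.

An *attack* makes $T$ adaptive, possibly randomized queries and outputs an estimate $\hat w$.

*Definition 2 (Undetectable attack):* An attack is *$N$-undetectable* if some pattern $s$ has the following property. For every key, and every partition of time into intervals (*batches*) of length at most $N$, the Gram matrices of the batches have the same joint law as for the legal stream with pattern $s$.

Thus the attacker need not know where batches begin. Any test on these matrices whose false alarm probability is at most $\alpha$ for all legal patterns detects him with probability at most $\alpha$.

*Definition 3 (Rate):* A sequence of attacks indexed by $T$ has rate $R$ if, for every key,
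$$\Pr\{\|\hat w-w\|\le2^{-RT/d}\}\to1 .$$
We denote by $R^*(L,N,\theta)$ the supremum of the rates of $N$-undetectable attacks.

### C. Fitting a legal batch to the boundary

Let $\rho$ be the distance from the origin to the affine hull of $k\le d$ linearly independent vectors with Gram matrix $G$. Then $\rho^{-2}=\mathbf 1^TG^{-1}\mathbf 1$. The shortest vector having inner product $\theta$ with all of them has norm $\theta/\rho$, and we may add to it any vector orthogonal to their span. Hence they lie on a hyperplane at distance $\theta$ from the origin if and only if $\rho\ge\theta$.

Define the strictly decreasing function
$$F(\beta)=(1-\beta)\left(\beta^{-1}+4\theta^2\right),\qquad 0<\beta\le1 .$$

*Lemma 1:* Fix $\theta\geq 0$, $\eta>0$ and $0<\beta_1\le\beta_2<1$. There are $C,c>0$ such that any $k\in[\beta_1L,\beta_2L]$ legal queries satisfy, with probability at least $1-C\exp(-cL)$,
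$$\rho^{-2}\ge 1/F(k/L)-\eta .$$
If all of them are watermarked, then also $\rho^{-2}\le1/F(k/L)+\eta$.

*Proof:* Let $g\in\mathbb R^k$ collect the components of the queries along the key. Then $G=B+gg^T$, where $B$ is a standard Wishart matrix with $L-1$ degrees of freedom, independent of $g$. The Sherman–Morrison formula gives
$$\rho^{-2}=\mathbf 1^TB^{-1}\mathbf 1-\frac{(\mathbf 1^TB^{-1}g)^2}{1+g^TB^{-1}g}.$$
For any nonzero $a$ independent of $B$, the ratio $\|a\|^2/(a^TB^{-1}a)$ has law $\chi^2_{L-k}$ [19, Thm. 3.2.12]. We apply this to $\mathbf 1$, $g$ and $\mathbf 1+g$.

Put $\tau=k/(L-k)$, and let $\bar s$ be the fraction of watermarked queries. The forms $\mathbf 1^TB^{-1}\mathbf 1$, $\mathbf 1^TB^{-1}g$ and $g^TB^{-1}g$ concentrate exponentially around $\tau$, $2\theta\bar s\tau$ and $(1+4\theta^2\bar s)\tau$, respectively. So $\rho^{-2}$ concentrates around
$$\tau-\frac{4\theta^2\bar s^2\tau^2}{1+\tau+4\theta^2\bar s\tau}.$$
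This is nonincreasing in $\bar s$ and equals $1/F(k/L)$ at $\bar s=1$. ∎

For $\theta>0$, the number $\beta^*$ in (1) is the solution of $F(\beta)=\theta^2$. It lies in $(3/4,1)$ because $F(3/4)=\theta^2+1/3$ and $F(1)=0$.

## IV. Isometric attacks

### A. Hiding behind a cover

The attacker divides time in advance into three kinds of positions.

- At *passive* positions he sends independent $\mathcal N(0,I)$ queries and uses the answers.
- At *dummy* positions he does the same, but never uses those queries or their answers.
- At each *cover* position he privately draws an independent vector $x_t\sim\mathcal N(2\theta w',I)$, where $w'$ is a fixed fictitious key. He sends a query $y_t$ derived from it.

*Lemma 2:* Suppose that every interval of length at most $N$ that contains cover positions has no passive position, and that its queries at cover positions have the same Gram matrix as their $x_t$. Then the attack is $N$-undetectable.

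*Proof:* Fix the key and the partition. Let $Z$ be all the attacker's randomness except the dummies, so that all other queries are functions of $Z$. For each batch choose, as a function of $Z$, an orthogonal map carrying its queries at cover positions to the corresponding $x_t$. Take the identity if there are none.

Apply this map to the whole batch, which preserves its Gram matrix. Given $Z$, the transformed dummies are still independent $\mathcal N(0,I)$. The transformed stream is therefore legal for the key $w'$, with $s_t=1$ exactly at cover positions. Finally, the law of the Gram matrices of a legal stream does not depend on the key. ∎

Every attack below starts with $T_0$ passive queries. For these, $b(y)y$ is sub-Gaussian with mean $\sqrt{2/\pi}\exp(-\theta^2/2)\,w$. Its normalized empirical average $e$ therefore satisfies, for $u>0$,
$$\Pr\Big\{\|e-w\|>C_\theta\sqrt{(L+u)/T_0}\Big\}\le2\exp(-u).\tag{2}$$

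### B. The rigid attack

The simplest strategy rotates a whole block of cover vectors onto the estimated boundary.

*Theorem 1:* For each $\theta\ge0$ there are $C,c>0$ with the following property. For all $L$, $N$ and $0<\zeta<1/2$, some $N$-undetectable attack makes at most $C\max\{N,L\}\log(1/\zeta)$ queries and, for every key, achieves $\|\hat w-w\|\le\zeta$ with probability at least $1-C\exp(-cL)\log(1/\zeta)$. It uses polynomially many operations on real numbers.

*Proof:* All constants depend only on $\theta$, and we may assume that $L$ is large. By (2), $CL$ passive queries give a unit vector $e$ with $\|e-w\|\le\varepsilon$, where $\varepsilon\leq 1$ is any prescribed constant. The attack then proceeds in rounds, each made of $N$ dummies and $k=\lfloor L/2\rfloor$ cover positions.

In each round the attacker finds a unit vector $v$ with $\langle v,x_i\rangle=\theta$ for all $k$ cover vectors. He draws $O$ uniformly among the orthogonal maps with $Ov=e$, and sends
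$$y_i=Ox_i=\theta e+z_i,\qquad z_i\perp e .$$
If there is no such $v$, he sends the cover unchanged. In both cases Lemma 2 applies.

Since $F(1/2)>\theta^2$, Lemma 1 shows that $v$ exists except with probability $C\exp(-cL)$. With the same proviso, the vectors $z_i^\circ=x_i-\theta v$ have squared norms at least $L/2$, and their matrix has operator norm at most $C\sqrt L$.

Let $g$ be standard Gaussian in $v^\perp$. The function $\sum_i|\langle g,z_i^\circ\rangle|$ has mean at least $cL^{3/2}$ and Lipschitz constant at most $CL$. Writing $w_\perp=P_{e^\perp}w$, the vector $O^Tw_\perp$ is distributed as $\|w_\perp\|g/\|g\|$. Hence, except with probability $C\exp(-cL)$,
$$\sum_i|\langle w_\perp,z_i\rangle|\ge c_1L\|w_\perp\| .$$

The answer $b_i$ is the sign of $\langle w_\perp,z_i\rangle-\theta(1-\langle w,e\rangle)$, and $1-\langle w,e\rangle\le\varepsilon^2/2$. So $q=L^{-1}\sum_ib_iz_i$ satisfies
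$$\langle w_\perp,q\rangle\ge c_1\|w_\perp\|-\theta\varepsilon^2,\qquad\|q\|\le C_1,$$
where we may take $c_1\le1\le C_1$.

Put $D=\|w-e\|\le\varepsilon$, so that $\|w_\perp\|\ge D/2$. Take $\lambda=c_1/(4C_1^2)$ and choose the initial $\varepsilon$ with $\theta\varepsilon\le c_1/4$. Then
$$\|w-e-\lambda\varepsilon q\|^2\le D^2-\lambda c_1\varepsilon D+2\lambda\theta\varepsilon^3+\lambda^2C_1^2\varepsilon^2\le(1-\lambda c_1/4)\,\varepsilon^2 .$$
The vector $e+\lambda\varepsilon q$ lies outside the open unit ball, so normalizing it does not increase its distance to $w$. Each round thus reduces $\varepsilon$ by a constant factor, and $C\log(1/\zeta)$ rounds suffice. ∎

### C. Extracting a full bit from each query

To attain the optimal constant, the attacker must adapt after every answer. He keeps a *state* $(e,\varepsilon,K)$, where $e$ is a unit vector and $K$ is a compact convex subset of the unit ball $\mathbb B$ of $e^\perp$. The state is *valid* if
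$$\|w-e\|\le\varepsilon\quad\text{and}\quad\xi:=P_{e^\perp}w/\varepsilon\in K .$$

Fix $0<\delta<1$. For $z\in e^\perp$, let $m(z)$ be the median of $\langle\cdot,z\rangle$ under the uniform law on $K+\delta\mathbb B$. This set lies in $2\mathbb B$, so $m$ is $2$-Lipschitz, and $m(0)=0$. A *probe* is a query
$$y=z+(\theta-\varepsilon m(z))\,e,\qquad z\in e^\perp.\tag{3}$$
Let $\omega$ be a unit vector along a diameter of $K$. Given $0<\gamma\le A$, the probe is *useful* if $\|y\|\le A$ and $|\langle\omega,y\rangle|\ge\gamma$.

*Lemma 3:* Fix $L,\theta,\gamma,A$ and $0<\eta<0.1$. There are $\delta$, $n$, $\varepsilon_1$ and an update rule, using only answers to useful probes, with the following property. Starting from a valid state with $\varepsilon\le\varepsilon_1$, the state stays valid, and $\varepsilon$ is divided by $2^n$ at the end of each of a succession of stages. Each stage contains at most $(1+3\eta)dn$ useful probes.

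*Proof:* Put $\delta=\eta\gamma2^{-n}/(8dA)$. For a probe,
$$\langle w,y\rangle-\theta=\varepsilon\big(\langle\xi,z\rangle-m(z)\big)-(1-\langle w,e\rangle)\big(\theta-\varepsilon m(z)\big).$$
If the probe is useful, then $\gamma\le\|z\|\le A$. For small $\varepsilon_1$, the last term has modulus at most $\varepsilon^2(\theta+2A)/2\le\varepsilon\delta\|z\|$. After the answer $b$ we may therefore replace $K$ by
$$K'=\{\xi'\in K:\ b(\langle\xi',z\rangle-m(z))\ge-\delta\|z\|\}.$$

The set $K'+\delta\mathbb B$ lies in the union of one half of $K+\delta\mathbb B$ and a slab of thickness $2\delta$ in that body. The width of the body in the direction of $z$ is at least $(\gamma/A)\operatorname{diam}K$. The volume of a convex body is at least $1/d$ times its width times the area of any section perpendicular to that direction. Hence, while $\operatorname{diam}K>2^{-n-1}$,
$$\frac{\operatorname{vol}(K'+\delta\mathbb B)}{\operatorname{vol}(K+\delta\mathbb B)}\le\frac12+\frac{2\delta dA}{\gamma\operatorname{diam}K}\le\frac{1+\eta}2 .$$

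These volumes stay between $\operatorname{vol}(\delta\mathbb B)$ and $\operatorname{vol}(2\mathbb B)$. So the diameter falls to $2^{-n-1}$ after at most
$$\frac{d\log(2/\delta)}{1-\log(1+\eta)}\le(1+3\eta)dn$$
useful probes, provided $n$ is large.

The stage then ends. Pick $\xi'\in K$ and replace $e$ by $\varepsilon\xi'+\sqrt{1-\varepsilon^2\|\xi'\|^2}\,e$. For $\varepsilon\le1/2$, this vector is within $2^{-n}\varepsilon$ of $w$. Replace $\varepsilon$ by $2^{-n}\varepsilon$, and reset $K$ to the new unit ball. ∎

From now on the attacker takes $T_0=\lceil\sqrt T\rceil$ and starts from $\varepsilon=T^{-1/5}$, $K=\mathbb B$. By (2), this state is valid with probability tending to one.

### D. The rolling attack

We now send probes while preserving the Gram matrix of every $k$ consecutive cover vectors. Let $p_k$ be the probability that $k$ watermarked legal queries have $\rho\le\theta$.

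*Proposition 1:* For all $1\le k\le\min\{N,d\}$ and $M\ge k$,
$$R^*(L,N,\theta)\ge\frac kN\cdot\frac M{M+k}\,(1-Mp_k).\tag{4}$$

*Proof:* *1) Schedule.* The passive phase is followed by $N$ dummies. After that, call *slots* the positions congruent to $1,\dots,k$ modulo $N$. Runs of $M$ slots, called *epochs*, are cover positions. They alternate with runs of $k$ slots filled with dummies, and all non-slots are dummies too. An interval of length at most $N$ contains at most $k$ slots, so it meets at most one epoch.

*2) Queries.* Let $x_1,\dots,x_M$ be the cover of an epoch. At step $i$, let $j$ range over the preceding $\min\{i-1,k-1\}$ indices. Let $\sum_j\alpha_jx_j$ be the projection of $x_i$ onto the span of these $x_j$, and let $r$ be the norm of the residual. Put $V=\operatorname{span}(y_j)$ and $a=\sum_j\alpha_jy_j$. The *admissible* queries are
$$y_i=a+r\,u,\qquad u\perp V,\quad\|u\|=1.\tag{5}$$
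By induction, any such choices preserve the Gram matrix of every $k$ consecutive vectors. The attack is therefore undetectable by Lemma 2.

Among the admissible probes, the attacker picks one maximizing $|\langle\omega,y_i\rangle|$, with ties broken measurably. If there is none, or if $K$ has become empty, he sends any admissible query. This rule does not look at future cover vectors.

*3) Existence of probes.* The covers in which every $k$ consecutive vectors are linearly independent and have $\rho>\theta$ form an open set of probability at least $1-Mp_k$. Choose a compact subset $\mathcal C$ of probability at least $1-Mp_k-\eta$, and let $A\ge1$ bound the norms of its vectors.

Assume that the state is valid and the cover lies in $\mathcal C$. Below, $o(1)$ is uniform over such states and covers as $T\to\infty$. We show by induction on $i$ that every query of the epoch is a probe.

Let $G_-$ be the Gram matrix of the $x_j$, and let $G$ include $x_i$ as well. Define
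$$f_0^2=1-\theta^2\,\mathbf 1^TG_-^{-1}\mathbf 1,\qquad h=\theta\Big(1-\sum_j\alpha_j\Big),$$
with $f_0=1$ if there is no $j$. The Schur complement formula gives
$$\sigma^2:=r^2f_0^2-h^2=r^2\big(1-\theta^2\,\mathbf 1^TG^{-1}\mathbf 1\big)\ge\sigma_0^2>0,\tag{6}$$
where $\sigma_0$ depends only on $\mathcal C$. In particular, $f_0$ is bounded away from zero.

The earlier queries are probes, and all estimates of the key are within $T^{-1/5}$ of $w$. So $\langle e,y_j\rangle=\theta+o(1)$ for the current $e$. With $f=P_{V^\perp}e$, it follows that $\|f\|=f_0+o(1)$ and $\langle e,a\rangle=\theta-h+o(1)$.

Since $\dim V\le L-2$, we can write
$$\omega=v+\lambda e+\nu u',$$
where $v\in V$, $\nu\ge0$, and $u'$ is a unit vector orthogonal to $V$ and $e$. As $\omega\perp e$, we have $\|v\|^2\ge1-\nu^2$. Projecting onto $V^\perp$ gives $|\lambda|\le1/\|f\|$.

Consider the circle of admissible queries
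$$y(\psi)=a+r\cos\psi\,\frac f{\|f\|}+r\sin\psi\,u' .$$
By (3), probes are the zeros of the continuous function $\varphi(y)=\langle e,y\rangle-\theta+\varepsilon m(P_{e^\perp}y)$. On the circle,
$$\varphi(y(\psi))=rf_0\cos\psi-h+o(1).$$
By (6), this is positive at $\psi=0$ and negative at $\psi=\pi$ for large $T$. Each half of the circle therefore contains a probe, which completes the induction.

*4) Usefulness.* At these two probes, $r\sin\psi=\pm\sigma/f_0+o(1)$ and $\langle e,y\rangle=\theta+o(1)$. Also
$$\langle\omega,y\rangle=\langle v,a\rangle+\lambda\langle e,y\rangle+\nu r\sin\psi .$$
Since $f_0\le1$, one of the two satisfies
$$|\langle\omega,y\rangle|\ge|\langle v,a\rangle+\lambda\theta|+\nu\sigma_0-o(1).$$

Take $\gamma=\min\{\eta,\sigma_0/4\}$. The probe sent can fail to be useful only if $\nu<1/2$ and $|\langle v,a\rangle+\lambda\theta|\le2\gamma$. Now $v,\lambda,\nu$ are determined before $x_i$ is drawn. Given that past, and without conditioning on $\mathcal C$, the vector $a$ is Gaussian in $V$ with identity covariance. When $\nu<1/2$ we have $\|v\|^2\ge3/4$, so this event has probability at most $2\gamma$.

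*5) Rate.* Given any past with a valid state, an epoch thus has at least $M(1-Mp_k-3\eta)$ useful probes in expectation. There are $(1-o(1))\,Tk/(N(M+k))$ epochs. Apply the law of large numbers for bounded martingale differences and then Lemma 3, with the final $e$ as the estimate. Letting $\eta\to0$ gives (4). ∎

## V. Limiting performance of the metadetection

### A. The optimal rate for a boundary through the origin

For a batch $y_1,\dots,y_N$ and $\delta\ge0$, define
$$\kappa_\delta=\max_{\|v\|=1}\#\{i:\ |\langle v,y_i\rangle-\theta|\le\delta\|y_i\|\}.$$
This statistic is invariant under orthogonal maps, so it is a function of the Gram matrix. It limits every undetectable attack, even one that knows where batches begin.

*Proposition 2:* With $\mathrm E_s$ denoting expectation over a legal batch with pattern $s$,
$$R^*(L,N,\theta)\le\frac1N\max_{s\in\{0,1\}^N}\mathrm E_s\kappa_0\le\min\Big\{1,\frac dN\Big\}.\tag{7}$$

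*Proof:* Consider attacks of rate $R>0$, and draw $w$ uniformly from the sphere. By dominated convergence, the success probability still tends to one. Fix $\delta>0$, and call a query *close* if $|\langle w,y\rangle-\theta|\le\delta\|y\|$.

Fix the attacker's randomness and a $\delta/2$-net of the sphere. Let $v$ be a net point within $\delta/2$ of $w$. If $|\langle v,y\rangle-\theta|>\delta\|y\|/2$, then $v$ and $w$ give the same answer to $y$. Every other query is close. A run with at most $J$ close queries can therefore be reconstructed from $v$ and $J$ bits.

Such runs produce at most $C2^J$ different estimates, where $C$ depends only on $L$ and $\delta$. Each estimate is successful for a set of keys of measure at most $C2^{-RT}$. Taking $J=\lfloor(R-\eta)T\rfloor$, we see that more than $(R-\eta)T$ queries are close with probability tending to one.

On the other hand, a batch contains at most $\kappa_\delta$ close queries. By undetectability, the expected total is at most $(T/N)\max_s\mathrm E_s\kappa_\delta+N$. Let $T\to\infty$, then $\eta\to0$, and then $\delta\to0$. Compactness of the sphere gives $\kappa_\delta\downarrow\kappa_0$, which proves the first inequality.

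Almost surely, any $L$ legal queries lie on a unique hyperplane, whose distance from the origin differs from $\theta$. Hence $\kappa_0\le\min\{N,d\}$. ∎

For $\theta=0$ we have $p_k=0$. Taking $k=\min\{N,d\}$ and $M\to\infty$ in (4), the two bounds meet.

*Theorem 2:* For all $L\ge2$ and $N\ge1$,
$$R^*(L,N,0)=\min\Big\{1,\frac{L-1}N\Big\}.$$

Equivalently, the best attacker halves his error, asymptotically, once every $\max\{N,L-1\}$ queries.

### B. The critical batch size for additive spread spectrum

*Theorem 3:* Fix $\theta>0$, and let $L\to\infty$ with $N/L\to\beta\in(0,\infty)$. Then
$$\min\Big\{1,\frac{\beta^*}\beta\Big\}\le\liminf R^*\le\limsup R^*\le\min\Big\{1,\frac1\beta\Big\}.$$
Moreover, $\limsup R^*<1$ whenever $\beta>\beta^*$. Hence $R^*\to1$ if and only if $\beta\le\beta^*$.

*Proof:* Fix $0<\beta'<\beta^*$ and put $k=\min\{N,\lfloor\beta'L\rfloor\}$. By Lemma 1, $p_k\le C\exp(-cL)$. Take $M=L^2$ in (4) and let $\beta'\uparrow\beta^*$ to get the lower bound. The upper bound is (7).

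Now let $\beta>\beta^*$. Choose $\beta^*<\beta_1<\beta_2<\min\{\beta,1\}$, and put $k=\lfloor\beta_2L\rfloor$. Since $F(\beta_1)<\theta^2$, Lemma 1 shows that any given set of between $\beta_1L$ and $k$ legal queries has $\rho\ge\theta$ with probability at most $C\exp(-cL)$, whatever the pattern.

Let $l=\lceil\eta L\rceil$ with $0<\eta<\beta_2-\beta_1$. If $\kappa_0\ge N-l$, then some $k-l$ of the first $k$ queries lie on a hyperplane at distance $\theta$, and so have $\rho\ge\theta$. This has probability at most $\binom kl C\exp(-cL)$, which tends to zero if $\eta$ is small enough. Thus $\mathrm E_s\kappa_0\le N-l+o(L)$ uniformly in $s$, and (7) gives $\limsup R^*\le1-\eta/\beta$. ∎

For example, $\beta^*(1)\approx0.809$, and $\beta^*\to3/4$ as $\theta\to\infty$. A strong watermark helps the defender so little because the attacker imitates *watermarked* queries. These cluster at distance $2\theta$ from the origin. For large $\theta$, the affine hull of $\beta L$ of them stays at distance about $2\theta\sqrt{1-\beta}$, which exceeds $\theta$ up to $\beta=3/4$.

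### C. Metadetectors that center the queries

In [1], a sample mean is subtracted from each query before the covariance matrix is formed. For the binary watermark used there, this mean is exactly the component of the query along $w$. The determinant, sphericity and smallest-eigenvalue tests therefore depend only on the projections $P_{w^\perp}y_t$. For every legal stream, these are independent standard Gaussian vectors in $w^\perp$.

*Theorem 4:* For all $L\ge2$, $\theta\ge0$ and $0<R<1$, there are attacks of rate $R$ such that, for every key, the total variation distance between $(P_{w^\perp}y_t)_{t\le T}$ and its legal counterpart tends to zero as $T\to\infty$.

*Proof:* After the passive phase, every query is a probe (3), with $z$ a fresh standard Gaussian vector in $e^\perp$. For small $\gamma$ and large $A$, each probe is useful with conditional probability at least $1-\eta$. Lemma 3 then gives rate $R$ if $\eta$ is small.

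Condition on a past with a valid state. Let $O$ be the rotation in the plane of $w$ and $e$ that takes $w$ to $e$, so that $\|O-I\|\le\varepsilon$. Then $OP_{w^\perp}y=z+\Psi(z)$, where
$$\Psi(z)=(OP_{w^\perp}-I)z+(\theta-\varepsilon m(z))\,OP_{w^\perp}e .$$
This map is $4\varepsilon$-Lipschitz, and $\|\Psi(0)\|\le\theta\varepsilon$. So $z\mapsto z+\Psi(z)$ is a bi-Lipschitz bijection of $e^\perp$, with Jacobian $1+O(\varepsilon)$ almost everywhere and displacement $O(\varepsilon(1+\|z\|))$. By change of variables, it alters the standard Gaussian law by $O(\varepsilon)$ in total variation, with a constant depending on $L$ and $\theta$.

Couple the projections to legal ones, one query at a time. The total distance is at most the probability that the initial state is invalid, plus a constant times the expected sum of the radii $\varepsilon$ over all probes. Stages have bounded expected length, and their radii decrease geometrically from $T^{-1/5}$. Both terms tend to zero. ∎

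The theorem holds for the entire stream, so no choice of batch size helps these tests.

## VI. Conclusions

Covariance tests are powerful against aligned queries, but an attacker does not need alignment. In the Gaussian model, a metadetector that sees only batch Gram matrices cannot reduce the asymptotic learning rate until the batch size is comparable to the dimension. The critical size is $L-1$ for a boundary through the origin, and asymptotically $\beta^*(\theta)L$ for additive spread spectrum. Removing the component along the key discards the evidence that a longer batch would provide.

The optimal rates are asymptotic in the number of queries, and only the attack of Theorem 1 is shown to be computationally efficient. Our results do not cover quantized queries, tests that jointly process overlapping batches, or closeness-to-the-boundary tests [2], [3]. They suggest using the last of these alongside covariance tests. The exact rate for $\theta>0$ and $\beta>\beta^*$ remains open.
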